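# Coding Disjunctions for Many Transmitters via Lattice Points with Prescribed Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many channel uses a logical disjunction costs when the number $R$ of transmitters is large. The channel adds its inputs and independent sub-gaussian noise, there is no feedback, and a whole block of disjunctions must be decoded correctly for worst-case messages. Under an average power constraint and at signal-to-noise ratio $S\ge 12$, we compute $\ell$ disjunctions in exactly $\ell$ channel uses, with an error probability that vanishes uniformly in $R$ as $\ell$ grows. No fixed $S$ permits a higher rate in the limit $R\to\infty$. Under an amplitude constraint, with common randomness and for $S$ above an absolute constant $c$, we show that the capacity lies between $1+\frac{\log(S/c)}{2\log(R+1)}$ and $1+\frac{\log S}{2\log(R+1)}$ for every $R$. Without common randomness, amplitude-limited codes reach the rate $1-4e^{-S/2}$ for $S\ge8$.

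## I. Introduction

### A. Motivation

Frey, Bjelaković and Stańczak [1] reduce user activity detection to the computation of disjunctions over a multiple-access channel. They ask for codes that need a bounded number of channel uses per disjunction. For a fixed number of transmitters, time division provides such codes. In their application, however, every deployed device is a transmitter, and the devices can far outnumber the channel uses. It is therefore natural to ask what a disjunction costs when there are arbitrarily many transmitters, and how far more power can lower this cost.

For additive channels with an average power constraint, the cost settles at exactly one channel use once the signal-to-noise ratio reaches 12. From that point on, correcting the noise takes no additional channel uses, and further power saves none. The same holds asymptotically under the amplitude constraint of [1], above a larger absolute threshold, if the code may use common randomness.

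### B. Related Work

The repetition code of [1] works for every $R$. At fixed $S$, it needs on the order of $\log(\ell/\delta)$ channel uses per disjunction if $\ell$ disjunctions are all to be correct with probability $1-\delta$.

Computation coding [2] removes the dependence on $\ell$ by counting the true inputs. For Gaussian noise and an average power constraint, Jeon, Wang and Gastpar [3] obtain a rate which, for the worst source distribution, equals
$$\frac{\max\{0,\log(1/R+S)\}}{2\log(R+1)}.$$
Related lattice schemes handle worst-case inputs [4]. These rates vanish as $R$ grows. Wang, Jeon and Gastpar [5] achieve a non-vanishing rate when the sources are independent and the transmitters overhear one another and interact. We need neither assumption. For a noisy channel that itself forms the disjunction, Efremenko, Kol and Saxena [6] prove that simulating a noiseless protocol can require a logarithmic overhead.

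Our upper bound has the same form as the cut-set bound for counting in [3]. That bound uses the entropy of the computed function, which for a disjunction is at most one bit. We show that disjunctions nevertheless obey the bound for counting.

Several of our tools are adapted from earlier work. The lattice is a multilevel parity-check lattice in the style of [7], [8]. Choosing a codeword with prescribed zeros recalls coding for defective memories [9]. The amplitude reduction follows the multistage idea of Kim and Roche [10]; see also [11]. Lemma 4 combines uncoded transmission with linear syndromes, as in [2], [12], and protects the syndromes recursively, as in [13].

### C. Outline

Section II defines the problem and Section III describes the basic code. Section IV analyzes it and proves the converse. Section V treats the amplitude constraint and gives applications to maxima and to activity detection.

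### D. Notation

Logarithms are natural, $[\ell]=\{1,\dots,\ell\}$, and $\|\cdot\|$ is the Euclidean norm. Throughout, $\ell_0$ denotes a sufficiently large absolute constant.

## II. Problem Statement and Objectives

In $n$ channel uses, transmitter $r\in[R]$ sends $X_r\in\mathbb R^n$ and the receiver observes
$$Y=X_1+\dots+X_R+Z.$$
The entries of $Z$ are independent and satisfy $\mathrm E e^{tZ_j}\le e^{\sigma^2t^2/2}$ for all real $t$. Their distributions are otherwise unknown and may vary with $j$. The Chernoff bound gives, for $t\ge0$ and $w\in\mathbb R^n$,
$$\mathrm P\big(\langle Z,w\rangle\ge t\|w\|^2\big)\le \exp\Big(-\frac{t^2\|w\|^2}{2\sigma^2}\Big).\tag{1}$$
The noise class of [1] with norm bound $K$ is contained in this class when $\sigma$ is a suitable absolute multiple of $K$. Our converse uses only Gaussian noise, so it applies to that class with $\sigma=K$.

We identify a string of $\ell$ truth values with the set of its true positions. Component-wise disjunction is then union.

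**Definition 1** (after [1])**.** An *$(n,\ell,\delta)$-disjunction code* consists of encoders $E_r$ mapping subsets of $[\ell]$ to $\mathbb R^n$ and a decoder $D$. For all messages $x_1,\dots,x_R$ and all permitted noise distributions, sending $X_r=E_r(x_r)$ must give
$$\mathrm P\big(D(Y)\ne x_1\cup\dots\cup x_R\big)\le\delta.$$
The code is *energy-limited* if always $\|X_r\|^2\le nP$, and *amplitude-limited* if always $\|X_r\|_\infty\le\sqrt P$. In a *randomized* code, the encoders and the decoder share a random variable that is independent of the noise. The error probability for each fixed message tuple is then averaged over this variable.

We put $S=P/\sigma^2$. The *capacity* of a class of codes is the supremum of $\liminf \ell/n$ over sequences in the class with $n\to\infty$ and $\delta\to0$, for fixed $R$ and $S$. We write

- $C_R^{\rm en}$ for deterministic energy-limited codes;
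- $C_R^{\rm det}$ for deterministic amplitude-limited codes, which are the codes of [1];
- $C_R$ for randomized amplitude-limited codes.

The last class is available for activity detection, because the scheme of [1] already assumes common randomness.

**Problem 1.** Determine how these capacities depend on $R$ and $S$, in particular as $R\to\infty$.

## III. Scheme

Each message will be represented by a nonnegative lattice point whose support is that message. A sum of such points is again a lattice point, and its support is the union of the messages.

Let $\Lambda\subseteq\mathbb Z^\ell$ be a lattice of finite index. For $x\subseteq[\ell]$, let $\Lambda_x$ consist of the points of $\Lambda$ that vanish outside $x$. For $i\in x$, the *pivot* $d_i$ is the least positive $i$-th entry among the points of $\Lambda_x$ that vanish before position $i$. Points attaining the pivots form a triangular basis of $\Lambda_x$. This has two consequences.

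**(P1)** The product of the pivots is the index of $\Lambda_x$ in $\mathbb Z^x$.

**(P2)** Suppose that the entries before position $i\in x$ have been fixed and extend to a point of $\Lambda_x$. Then the values of the $i$-th entry for which an extension still exists form one residue class modulo $d_i$. We call these values *permitted*.

Given $\Lambda$ and a spacing $\Delta>0$, the code operates in four steps.

1. A transmitter with message $x$ sets $v_i=0$ for $i\notin x$. It visits the positions $i\in x$ in increasing order and takes the least positive permitted value for $v_i$. This gives $v(x)\in\Lambda$ with $1\le v_i\le d_i$ on $x$.
2. It sends $\Delta(v_i-\frac12)$ in channel use $i$.
3. The receiver adds $R\Delta/2$ to every output and obtains $\Delta s+Z$, where $s=\sum_r v(x_r)\in\Lambda$.
4. It finds a nearest point of $\Delta\Lambda$ and returns the support of that point.

**Remark 1.** The redundancy lies in the sizes of the nonzero entries, which do not affect the disjunction. The difficulty is to find one lattice that corrects the noise and has small pivots on average for every support $x$, including very sparse ones.

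## IV. Analysis

**Theorem 1.** *If $S\ge12$ and $\ell\ge\ell_0$, there is a deterministic energy-limited $(\ell,\ell,e^{-\ell^{1/5}})$-disjunction code for every $R$. All transmitters use the same encoder, which does not depend on $R$.*

**Theorem 2.** *Every energy-limited $(n,\ell,\delta)$-disjunction code, randomized or not, satisfies*
$$(1-R\delta)\,\ell\log(R+1)\le\frac n2\log(1+R^2S)+\log2.\tag{2}$$
*Moreover, for fixed $n<\ell$, $0<\delta<1/2$ and $S$, no deterministic code of this kind exists once $R$ is sufficiently large.*

Thus the block length in Theorem 1 cannot be reduced by even one channel use. Amplitude-limited codes are energy-limited, so (2) bounds all three capacities by
$$\frac{\log(1+R^2S)}{2\log(R+1)}.\tag{3}$$
This expression tends to 1 as $R\to\infty$. For $S\ge1$, it is at most $1+\frac{\log S}{2\log(R+1)}$.

**Corollary 1.** *For every $S\ge12$, we have $\lim_{R\to\infty}C_R^{\rm en}=1$.*

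**Remark 2.** Some threshold is necessary. The capacities are nonincreasing in $R$, since the receiver can simulate extra transmitters with empty messages. For $R=1$ and $S<3$, the bound (3) is below 1. The least possible threshold therefore lies between 3 and 12. We do not determine it.

To prove Theorem 1, we first construct the lattice.

**Lemma 1.** *For $\ell\ge\ell_0$ and $a\ge4$, there is a lattice $\Lambda\subseteq\mathbb Z^\ell$ with the following properties.*

*(a) $\sum_{v\in\Lambda\setminus\{0\}}e^{-a\|v\|^2}\le e^{-\ell^{1/5}}$.*

*(b) Its index is $2^M$ for an integer $M\le\frac72e^{-a}\ell+\ell^{1/3}$.*

*(c) For every $x\subseteq[\ell]$, the pivots satisfy $\sum_{i\in x}d_i^4\le2\ell$ and $\sum_{i\in x}(d_i^2-d_i)\le\ell/8$.*

*Proof.* Let $J$ be the least integer with $4^J\ge\ell^{1/4}$. For $0\le j<J$, put
$$m_j=\big\lceil3\ell e^{-4^ja}+\ell^{1/4}\big\rceil$$
and draw $H_j$ uniformly from $\{0,1\}^{m_j\times\ell}$. Define
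$$\Lambda=\{v\in\mathbb Z^\ell: H_jv\equiv0 \pmod{2^{j+1}}\text{ for all }j<J\}.$$
This lattice contains $2^J\mathbb Z^\ell$, so every pivot divides $2^J$.

Let $\vartheta(t)=\sum_{z\in\mathbb Z}e^{-tz^2}$. For $t\ge4$, we have $\vartheta(t)\le1+2.01e^{-t}\le2^{3e^{-t}}$. An integer vector outside $2^J\mathbb Z^\ell$ has the form $2^ju$ with $j<J$ and $u\not\equiv0\pmod2$. It can belong to $\Lambda$ only if $H_ju\equiv0\pmod2$, which has probability $2^{-m_j}$. The expectation of the sum in (a) is therefore at most
$$\sum_{j<J}2^{-m_j}\vartheta(4^ja)^\ell+\vartheta(4^Ja)^\ell-1\le J2^{-\ell^{1/4}}+2^{3\ell\exp(-4\ell^{1/4})}-1.$$
For $\ell\ge\ell_0$, this is at most $e^{-\ell^{1/5}}$. We fix matrices for which (a) holds.

The lattice $\Lambda^{(j)}=\{u\in\mathbb Z^\ell:2^ju\in\Lambda\}$ is defined by the congruences $H_ku\equiv0\pmod{2^{k-j+1}}$ for $j\le k<J$. Its index therefore divides $2^{M_j}$, where
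$$M_j=\sum_{k=j}^{J-1}(k-j+1)m_k.$$
Taking $j=0$ gives (b), because $\sum_{k\ge0}(k+1)e^{-4^ka}\le1.01e^{-a}$ and $J=O(\log\ell)$.

Now fix $x$. The index of $\Lambda^{(j)}_x$ in $\mathbb Z^x$ is at most $2^{M_j}$. By (P1), at most $M_j$ of its pivots exceed 1. At a position where its pivot is 1, multiplication by $2^j$ shows that $d_i\le2^j$. Hence at most $M_j$ positions have $d_i>2^j$. Since the $d_i$ are powers of two,
$$\begin{aligned}\frac1{15}\sum_{i\in x}(d_i^4-1)&\le\sum_{j<J}16^jM_j\le m_0+2\sum_{k=1}^{J-1}16^km_k\\&\le3\ell\Big(e^{-4}+2\sum_{k\ge1}16^ke^{-4^{k+1}}\Big)+O(\ell^{3/4}).\end{aligned}$$
The coefficient of $\ell$ is less than $0.056$, so the right side is at most $\ell/16$. This gives the first bound in (c). The second follows because $d^2-d\le\frac2{15}(d^4-1)$ for every positive integer $d$. ∎

*Proof of Theorem 1.* Use the scheme of Section III with the lattice of Lemma 1 for $a=4$, and with $\Delta^2=32\sigma^2$. By (c), every codeword has energy
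$$\Delta^2\Big(\frac\ell4+\sum_i(v_i^2-v_i)\Big)\le32\sigma^2\cdot\frac{3\ell}8\le\ell P.$$
A decoding error requires $\langle Z,v\rangle\ge\Delta\|v\|^2/2$ for some nonzero $v\in\Lambda$. By (1), each such event has probability at most $e^{-4\|v\|^2}$. Property (a) and the union bound finish the proof. ∎

*Proof of Theorem 2.* Let the noise be Gaussian with variance $\sigma^2$. There are $(R+1)^\ell$ chains $x_1\supseteq x_2\supseteq\dots\supseteq x_R$ of subsets of $[\ell]$. Draw one uniformly. We claim that the receiver can recover the entire chain.

For $k\in[R]$, define
$$Y^{(k)}=\sum_{r<k}E_r(\emptyset)+\sum_{r\ge k}E_r(x_r)+Z.$$
This is the output for the messages $(\emptyset,\dots,\emptyset,x_k,\dots,x_R)$, whose union is $x_k$. With probability at least $1-R\delta$, we thus have $D(Y^{(k)})=x_k$ for all $k$. Since
$$Y^{(1)}=Y,\qquad Y^{(k+1)}=Y^{(k)}-E_k(x_k)+E_k(\emptyset),$$
the receiver then finds $x_1,\dots,x_R$ successively.

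The noiseless output has energy at most $nR^2P$. Given the common randomness, the mutual information between the chain and $Y$ is therefore at most $\frac n2\log(1+R^2S)$. Fano's inequality yields (2).

For the second statement, let $\rho>0$ be the $(1-\delta)$-quantile of the standard normal distribution. By the optimal test between two Gaussian means, message tuples with different unions must have noiseless outputs at distance at least $2\rho\sigma$. Consider two chains that first differ at index $k$. Replacing their common first $k-1$ messages by $\emptyset$ preserves the difference of their outputs and makes their unions different. So all chains have outputs at mutual distance at least $2\rho\sigma$. These outputs lie in a ball of radius $R\sqrt{nP}$, and comparing volumes gives
$$(R+1)^\ell\le\big(1+R\sqrt{nS}/\rho\big)^n.$$
If $n<\ell$, this fails for large $R$. ∎

## V. Coding Disjunctions under an Amplitude Constraint

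The codewords of Section III can have a few very large entries. In this section we remove these peaks. We also attain the converse for every $R$, up to an absolute factor in power.

**Theorem 3.** *There is an absolute constant $c$ such that for all $S\ge c$ and all $R\ge1$, the capacity of randomized amplitude-limited codes satisfies*
$$1+\frac{\log(S/c)}{2\log(R+1)}\le C_R\le1+\frac{\log S}{2\log(R+1)}.$$

**Theorem 4.** *For every $R$, we have $C_R^{\rm det}\ge1-4e^{-S/2}$ if $S\ge8$, and $C_R^{\rm det}\ge0.9/\lceil8/S\rceil$ for all $S>0$. The encoders, block lengths and error bounds do not depend on $R$.*

**Remark 3.** Theorem 4 supplies the codes asked for in [1] for the sub-gaussian channels considered there, uniformly in $R$. We leave open whether $\lim_RC_R^{\rm det}$ equals 1 at some finite $S$.

The proof of Theorem 3 superimposes two codes. The first spreads a lattice point with a random matrix, and uses the freedom in its positive entries to keep the amplitude bounded. The second counts true inputs, and by itself proves Theorem 4.

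**Lemma 2.** *There is an absolute constant $c_1$ with the following property. Let $\ell\ge\ell_0$, let $\Lambda$ be the lattice of Lemma 1 for $a=4$, and fix $x\subseteq[\ell]$. Let $G$ be an $n\times\ell$ matrix of independent standard normal entries, with $n\le2\ell$. With probability at least $1-e^{-\ell^{1/9}}$, there is $v\in\Lambda_x$ such that*
$$1\le v_i\le2d_i\ \text{ for }i\in x,\qquad\|Gv\|_\infty\le c_1\sqrt\ell.\tag{4}$$

*Proof.* We may assume that $n=2\ell$ and $x\neq\emptyset$. Split $x$ into consecutive blocks $B_1,\dots,B_K$ as follows. Let $\nu_k$ be the number of positions remaining before block $k$. If $\nu_k>\ell^{3/4}$, the block takes the next $\lceil\nu_k/2\rceil$ positions. Otherwise it takes all of them and is the last block. With $u_k=\nu_k/\ell$, we have $u_k\le2^{1-k}$ and $|B_{k+1}|\ge\nu_k/5$.

We reveal the columns $g_i$ of $G$ in increasing order. Block $k$ inherits a vector $b_{k-1}$ that it is meant to cancel. This vector is determined by earlier columns and satisfies
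$$\|b_{k-1}\|\le|B_k|/3.\tag{5}$$
We start with $b_0=0$.

*Choice of the entries.* Write $b_{k-1}=\|b_{k-1}\|\theta$ with a unit vector $\theta$, and let $\varphi$ be the standard normal density. Since $\varphi(0)>1/3$, condition (5) provides $\tau\in[0,\infty]$ with
$$\varphi(\tau)\sum_{i\in B_k}d_i=\|b_{k-1}\|.$$
For $i\in B_k$, let $\alpha_i\le d_i$ be the least positive permitted value, which depends only on earlier columns. Choose $v_i=\alpha_i+d_i$ if $\langle\theta,g_i\rangle<-\tau$, and $v_i=\alpha_i$ otherwise. Both values are permitted by (P2). Given the earlier columns, $v_ig_i$ has mean $-d_i\varphi(\tau)\theta$. Consequently,
$$W_k=b_{k-1}+\sum_{i\in B_k}v_ig_i$$
is a sum of martingale differences.

Fix $w\in\mathbb R^n$ and condition on the columns before $i$. Let $\xi=v_i\langle w,g_i\rangle$, and let $\xi'$ be an independent copy. Jensen's inequality and $|\xi|\le2d_i|\langle w,g_i\rangle|$ give
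$$\mathrm Ee^{\xi-\mathrm E\xi}\le\mathrm E\cosh(\xi-\xi')\le\mathrm E\cosh(2\xi)\le e^{8d_i^2\|w\|^2}.$$
By Lemma 1(c) and the Cauchy–Schwarz inequality, $\sum_{i\in B_k}d_i^2\le\ell\sqrt{2u_k}$. Hence
$$\mathrm Ee^{\langle w,W_k\rangle}\le e^{V_k\|w\|^2/2},\qquad V_k=23\ell\sqrt{u_k}.\tag{6}$$

*Passing on the peaks.* Let $\eta\in(0,1)$ be an absolute constant, fixed below. For $k<K$, put
$$h_k=\lceil\eta u_k^2\ell\rceil,\qquad L_k=\log\frac{2e}{\eta u_k^2}.$$
For $\ell\ge\ell_0$, we have $\eta\sqrt\ell\le h_k\le2\eta u_k^2\ell$ and $\binom n{h_k}\le e^{h_kL_k}$.

Let $I$ be a set of $h_k$ coordinates. In (6), substitute $w=g/\sqrt{2V_k}$ for an independent standard normal vector $g$ supported on $I$, and average over $g$. This gives
$$\mathrm E\exp\big(\|(W_k)_I\|^2/(4V_k)\big)\le2^{h_k/2}.$$
By Markov's inequality and the union bound,
$$\max_{|I|=h_k}\|(W_k)_I\|^2\le8V_kh_kL_k\tag{7}$$
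fails with probability at most $2^{h_k/2}e^{-h_kL_k}\le e^{-h_k}$. If it fails, we record a failure and continue with $b_k=0$.

Otherwise, let $b_k$ agree with $W_k$ on the $h_k$ coordinates of largest modulus and vanish elsewhere. Then
$$\|b_k\|^2\le368\,\eta\sqrt{u_k}\,L_k\,\nu_k^2,\qquad\|W_k-b_k\|_\infty^2\le184\,\ell\sqrt{u_k}\,L_k.\tag{8}$$
The supremum of $\eta\sqrt u\log(2e/(\eta u^2))$ over $0<u\le1$ tends to zero with $\eta$. We fix $\eta$ so that the first bound gives $\|b_k\|\le\nu_k/15$. This ensures (5) for the next block.

*The total.* In the last block, $V_K\le23\ell^{7/8}$. By (6), we have $\|W_K\|_\infty\le\sqrt\ell$ except with probability $4\ell e^{-\ell^{1/8}/46}$. Adding the failure probabilities of (7), which total at most $\ell e^{-\eta\sqrt\ell}$, gives at most $e^{-\ell^{1/9}}$. Finally,
$$Gv=\sum_{k<K}(W_k-b_k)+W_K.$$
If no failure occurs, (8) bounds the $k$-th summand in maximum norm by an absolute multiple of $u_k^{1/8}\sqrt\ell$. Summing with $u_k\le2^{1-k}$ proves (4). ∎

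**Lemma 3.** *There is an absolute constant $c_2\ge130$ such that the following holds. If $S\ge c_2$ and*
$$\ell_0\le\ell\le(n-1)\Big(1+\frac{\log(S/c_2)}{2\log(c_2R)}\Big),\tag{9}$$
*there is a randomized amplitude-limited $(n,\ell,e^{-\ell^{1/10}})$-disjunction code. Transmitters with empty messages are silent.*

*Proof.* Put $m=n-1$. By leaving channel uses idle, we may assume $m\le\ell$. The common randomness is the matrix $G$ of Lemma 2. A transmitter takes the lexicographically first $v\in\Lambda_x$ satisfying (4), or $v=0$ if there is none. It sends $\Delta Gv$, where $\Delta=\sqrt P/(c_1\sqrt\ell)$. The amplitude constraint always holds.

Let $s$ be the sum of the chosen lattice points. For fixed messages, select at most $\ell$ transmitters whose messages cover the union. Except with probability $\ell e^{-\ell^{1/9}}$, all of them find a point satisfying (4). The support of $s$ is then the union, whether or not the other transmitters succeed.

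Lemma 1(c) and Hölder's inequality give $\|v\|_1\le3\ell$ for every chosen point. The receiver minimizes $\|Y-\Delta Gs'\|$ over all $s'\in\Lambda$ with $\|s'\|_1\le3R\ell$ and returns the support of a minimizer. Define
$$\Theta(t)=\sum_{v\in\Lambda,\ 0<\|v\|_1\le6R\ell}e^{-t\|v\|^2},\qquad\beta=\frac{\Delta^2}{8\sigma^2}=\frac S{8c_1^2\ell}.$$
Given $G$, inequality (1) bounds the probability of confusing $s$ with $s+v$ by $e^{-\beta\|Gv\|^2}$. For fixed $v$, the variable $\|Gv\|^2$ is distributed as $\|v\|^2T$, where $T$ is chi-square with $m+1$ degrees of freedom. So $s$ is decoded wrongly with probability at most $\mathrm E\,\Theta(\beta T)$.

For $t\ge4$, Lemma 1(a) gives $\Theta(t)\le e^{-\ell^{1/5}}$. For $t<4$, we have both
$$\Theta(t)\le\big(1+\sqrt{\pi/t}\big)^\ell\le(16/t)^{\ell/2}\quad\text{and}\quad\Theta(t)\le2^\ell\binom{6R\ell+\ell}{\ell}\le(39R)^\ell.$$
Taking a weighted geometric mean of these two bounds, we obtain for every $t>0$
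$$\Theta(t)\le e^{-\ell^{1/5}}+(16/t)^{m/2}(39R)^{\ell-m}.$$
Stirling's lower bound for the gamma function gives
$$\mathrm ET^{-m/2}=\frac{2^{-m/2}\sqrt\pi}{\Gamma((m+1)/2)}\le(e/m)^{m/2}.$$
Using also $(\ell/m)^{m/2}\le e^{(\ell-m)/2}$, we find
$$\mathrm E\,\Theta(\beta T)\le e^{-\ell^{1/5}}+\Big(\frac{128ec_1^2}S\Big)^{m/2}(65R)^{\ell-m}.$$
Set $c_2=\max\{512ec_1^2,130\}$. The last term is at most $2^{-\ell}(c_2/S)^{m/2}(c_2R)^{\ell-m}$, which is at most $2^{-\ell}$ by (9). The total error probability is at most $\ell e^{-\ell^{1/9}}+e^{-\ell^{1/5}}+2^{-\ell}\le e^{-\ell^{1/10}}$. ∎

**Lemma 4.** *Fix an integer $p\ge1$ and put $Q=((R+1)^p-1)/R$. Let $\Delta>0$ and $0\le\gamma<1/2$ satisfy*
$$a:=\frac{(1/2-\gamma)^2\Delta^2}{2\sigma^2}\ge4.$$
*For all large $n$, there are deterministic disjunction codes of amplitude at most $\Delta Q/2$, rate at least $p-4e^{-a}-o(1)$ and vanishing error probability. The receiver also recovers $\sum_rX_r$. This remains true if an unknown vector $U$ with $\|U\|_\infty\le\gamma\Delta$ is added to the output.*

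*Proof.* The code is a sequence of stages. In a stage of length $L$, each transmitter holds $pL$ bits. It reads groups of $p$ bits as numbers in base $R+1$, obtaining $w_r\in\{0,\dots,Q\}^L$, and sends $\Delta(w_{r,i}-Q/2)$ for $i\in[L]$. There are no carries in $s=\sum_rw_r$. Thus $s$ determines the integer sum of the transmitters' bits at each of the $pL$ positions.

Let $\Lambda$ be the lattice of Lemma 1 in dimension $L$ with parameter $a$. Suppose that the receiver knows the coset $s+\Lambda$. It removes the offset and decodes to the nearest point of $\Delta(s+\Lambda)$. For an integer vector $v$, we have $|\langle U,v\rangle|\le\gamma\Delta\|v\|_1\le\gamma\Delta\|v\|^2$. An error therefore requires
$$\langle Z,v\rangle\ge(1/2-\gamma)\Delta\|v\|^2$$
for some nonzero $v\in\Lambda$. By (1) and Lemma 1(a), this has probability at most $e^{-L^{1/5}}$.

The next stage supplies the coset. By Lemma 1(b), $\mathbb Z^L/\Lambda$ is a product of cyclic groups whose orders are powers of two. Each transmitter writes the components of $w_r+\Lambda$ in binary, using $M$ bits in total. The integer sums of these bits determine $s+\Lambda$. Put $\kappa=4e^{-a}/p$. For large $L$, the $M$ bits, padded with zeros, fit into a stage of length $\lfloor\kappa L\rfloor$.

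The first stage has length $L_0$ and carries the $\ell=pL_0$ message bits. We stop at the first stage of length at most $\sqrt{L_0}$ and send that stage $\lceil L_0^{1/4}\rceil$ times. By (1), averaging and rounding recovers its sum except with probability $2\sqrt{L_0}\,e^{-aL_0^{1/4}}$.

The receiver then decodes the other $O(\log L_0)$ stages in reverse order. Each contributes at most $e^{-L_0^{1/10}}$ to the error probability. The total length is at most $L_0/(1-\kappa)+O(L_0^{3/4})$, and $p(1-\kappa)=p-4e^{-a}$. For a given $n$, we take the largest $L_0$ that fits and leave the remaining channel uses idle. ∎

*Proof of Theorem 3.* The upper bound follows from (3). For the lower bound, set $c=4e^2c_2^3$. Let $p\ge0$ be the largest integer such that
$$S_0:=\frac S{4(R+1)^{2p}}\ge c_2.$$
Put $P_0=S_0\sigma^2$ and $t=\frac{\log(S_0/c_2)}{2\log(R+1)}$. Then
$$0\le t<1,\qquad p+t=\frac{\log(S/(4c_2))}{2\log(R+1)}.$$
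At amplitude $\sqrt{P_0}$, Lemma 3 achieves the asymptotic rate
$$1+t\,\frac{\log(R+1)}{\log(c_2R)}\ge1+t-\frac{\log c_2}{\log(R+1)}.$$

If $p\ge1$, each transmitter adds to this signal a codeword from Lemma 4 that carries further disjunctions. We choose $\Delta=4R\sqrt{P_0}$ and $\gamma=1/4$. The combined amplitude is at most
$$\sqrt{P_0}\,(1+2RQ)\le2(R+1)^p\sqrt{P_0}=\sqrt P.$$
The signals from Lemma 3 sum to a vector of amplitude at most $R\sqrt{P_0}=\gamma\Delta$. The receiver can therefore decode the code of Lemma 4 first, subtract its signal, and then decode the code of Lemma 3. Here $a=R^2S_0/2\ge65R^2$, so $4e^{-a}\le1/\log(R+1)$.

In both cases, the total rate is at least
$$1+p+t-\frac{\log c_2+1}{\log(R+1)}=1+\frac{\log(S/c)}{2\log(R+1)}.\qquad∎$$

*Proof of Theorem 4.* For $S\ge8$, apply Lemma 4 with $p=1$, $\gamma=0$ and $\Delta=2\sqrt P$. Then $Q=1$ and $a=S/2$, and $R$ enters only through the offset removed by the receiver. For general $S$, send each symbol $\lceil8/S\rceil$ times and average. This divides $\sigma^2$ by $\lceil8/S\rceil$, and $1-4e^{-4}>0.9$. ∎

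We close with two applications. The first concerns messages in $\{0,\dots,q-1\}^\ell$, of which the receiver wants the component-wise maximum. Interactive schemes can find a maximum by binary search [5]. Without interaction, unary encoding turns out to be optimal for many transmitters.

**Corollary 2.** *Fix $q\ge2$. As $R\to\infty$, the capacity for computing maxima tends to $1/(q-1)$. This holds for deterministic energy-limited codes if $S\ge12$, and for randomized amplitude-limited codes if $S\ge c$.*

*Proof.* A maximum is determined by the $q-1$ disjunctions stating that some input is at least $j$, for $1\le j<q$. Theorems 1 and 3 thus give the lower bound. The proof of (2) applies unchanged to chains $x_1\ge\dots\ge x_R$, with the zero message in place of $\emptyset$. There are $\binom{R+q-1}{q-1}^\ell$ such chains. The capacity is therefore at most $\frac12\log(1+R^2S)\big/\log\binom{R+q-1}{q-1}$, which tends to $1/(q-1)$. ∎

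**Corollary 3.** *Let $S\ge c_2$, $\varepsilon>0$ and $\ell\ge\max\{\ell_0,\ e(k+1)\log(N/\varepsilon)\}$. With common randomness, $k$ active users among $N+k$ can be identified in $\ell+1$ amplitude-limited channel uses, with error probability at most $\varepsilon+e^{-\ell^{1/10}}$. Inactive users remain silent.*

*Proof.* By [1, Corollary 1], $\ell$ non-adaptive, error-free disjunctions identify the active users with probability at least $1-\varepsilon$. In that scheme, inactive users hold empty messages. Convey the disjunctions by Lemma 3, drawing $G$ independently of the scheme. Condition (9) holds with $n=\ell+1$ for every $R$. ∎

Smaller fixed values of $S$ cost only a constant number of repetitions. Corollary 3 therefore removes the factor $\max\{\log k,\log\log N\}$ from the number of channel uses needed by the detection scheme of [1].
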